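# How Many Redundant Variables Does Interval Analysis of Neural Network Feedback Loops Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval reachability is commonly sharpened by adding redundant variables and by partitioning the initial set. We ask how much of either is needed to keep the enclosures of a stable feedback loop bounded. For a Hurwitz linear loop with $n$ states, the least number of fixed linear variables equals the sum of $1+|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|$ over the eigenvalues, within a factor $O(\log n)$. The lower bound rests on a new spectral inequality for Metzler matrices. A single neuron can make the answer nearly exponential. For every sufficiently large even $n$, there is a linear plant with one ReLU in feedback that contracts in the Euclidean norm, yet whose polyhedral enclosures diverge unless the number of facets or of separately propagated pieces exceeds $\frac12\exp(n/\ln^7 n)$. This holds even with exact propagation and moving facets. The same bound on pieces holds for arbitrary convex enclosures when the neuron is replaced by affine bounds over each piece. Finally, for globally Lipschitz, incrementally exponentially stable loops, we prove that a polynomial number of nonlinear variables makes the minimal embedding system contract. This last result is an existence theorem, not an efficient algorithm.

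## I. Introduction

*Problem Description and Motivations.* Interval methods are among the cheapest ways to verify a system with a neural network controller. Jafarpour, Harapanahalli and Coogan [1] combine bounds on the plant and the network into an embedding system, one trajectory of which encloses the reachable set at all times. The method handles hundreds of states. However, its enclosures can grow while the true trajectories converge, and [1] reports that accumulated error defeats several long-horizon benchmarks. The convergence rate of [1, Def. 4] does not detect this failure, because its constant may depend arbitrarily on time.

Three remedies are in use: a tighter network verifier, a partition of the initial set, and redundant variables, which are extra functions of the state whose bounds are propagated along with it. Whether interval analysis scales to long horizons depends on how much of each is needed. We study this question for a weak requirement: the enclosures of a stable loop should stay bounded.

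*Literature Review.* Redundant variables were developed by Shen and Scott [2] and are used in [1]. Harapanahalli and Coogan [3] use linear liftings to certify invariant polytopes of neural network controlled systems. Moving coordinates, as in Lohner's method [4], are the classical remedy for the wrapping effect.

With fixed linear variables, our question is close to the complexity of polyhedral Lyapunov functions [5], [6]. For linear systems, the standard construction assigns one polygon to each oscillatory mode. The standard lower bound, due to Dmitriev and Dynkin [7], uses only the least damped mode. It leaves open whether many modes can share the same facets. For switched linear systems, Ahmadi and Jungers [8] show that the dimension alone does not bound the number of facets.

For neural networks, convex relaxations are known to be incomplete [9], [10]. Xie and Alanwar [11] exhibit a contracting recurrent network whose infinite-horizon interval bounds do not shrink with the input uncertainty. These results concern losses made by a verifier or by fixed coordinates. It is also classical that a polytope close to a Euclidean ball has exponentially many facets [12], but a bounded enclosure need not be close to a ball. We know of no earlier lower bound for one-neuron loops that allows exact propagation, moving facets and partitioning together.

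*Contributions.* First, for every Hurwitz linear loop, we determine the least number of fixed facets within a factor $O(\log n)$ (Theorem 2). In particular, $k$ oscillatory modes with frequency-to-damping ratio $q\ge1$ need order $kq$ facets, where the single-mode and dimension bounds give only order $k+q$. The proof uses an inequality for the whole spectrum of a Metzler matrix (Theorem 1).

Our main result concerns a bank of damped oscillators with a single ReLU in feedback (Theorem 3). The loop contracts at unit rate, and each of its two linear pieces needs only $O(n^2)$ facets. For large $n$, the loop itself needs $\exp(n/\operatorname{polylog}n)$ facets or pieces. No improvement of the verifier changes this. The theorem covers both approaches of [1], with linear redundant variables and partitioning. It is asymptotic, and it does not cover nonconvex pieces or methods that keep merging and re-splitting their pieces.

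Finally, nonlinear variables remove the obstruction. If a loop is globally $L$-Lipschitz and incrementally exponentially stable with rate $c$ and overshoot $C$, then $O(n(L/c)^2\log 2C)$ nonlinear variables give a contracting minimal embedding system (Theorem 4).

## II. Mathematical Preliminaries and Notation

We write $|x|$ for the Euclidean norm, $\mathbb B(r)$ for the closed Euclidean ball of radius $r$ about the origin, and $v_+=\max(v,0)$. A matrix is *Metzler* if its off-diagonal entries are nonnegative, and *Hurwitz* if its eigenvalues have negative real parts. For such an eigenvalue, put
$$q(\lambda)=|\operatorname{Im}\lambda|/|\operatorname{Re}\lambda|.$$
For functions on $[0,2\pi]$, the inner product $\langle\cdot,\cdot\rangle$, the norms $\|\cdot\|_1,\|\cdot\|_2$ and periodic convolution $*$ refer to the measure $dt/2\pi$. The symbol $Z$ denotes a standard Gaussian vector in $\mathbb R^n$.

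We use three known results.

**(F1) Matrix-tree theorem** [13]. If an $m\times m$ matrix has off-diagonal entries $-w_{ij}$ and row sums $w_{i0}$, its determinant is $\sum_\pi\prod_{i=1}^m w_{i\pi(i)}$. The sum is over the maps $\pi:\{1,\dots,m\}\to\{0,\dots,m\}$ without cycles.

**(F2) Gaussian concentration** [14]. If $F$ is $1$-Lipschitz, then $\Pr(F(Z)\le\mathbb EF(Z)-t)\le e^{-t^2/2}$ for all $t\ge0$.

**(F3) Subsets of orthonormal systems** [15]. Let $\varphi_1,\dots,\varphi_N$ be orthonormal on a probability space and bounded by $\sqrt2$, and let $1<k<N$. There is a subset of at least $N-k$ of these functions on whose span
$$\|u\|_2\le C_0\,\mu(\ln\mu)^{5/2}\|u\|_1,\qquad \mu=\sqrt{2(N/k)\ln k},$$
where $C_0$ is an absolute constant.

## III. Problem Statement

Let $\dot x=f(x)$ be the closed loop of a plant and a neural network controller. We assume that $f$ is globally Lipschitz and $f(0)=0$, and we write $\phi_t$ for the flow. We omit disturbances. Our lower bounds remain valid for any disturbance set that contains zero.

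For a Lipschitz vector field $g$ on $\mathbb R^m$, the *minimal embedding system* is
$$\dot{\underline y}_i=\min_{y\in[\underline y,\overline y],\ y_i=\underline y_i}g_i(y),\qquad \dot{\overline y}_i=\max_{y\in[\underline y,\overline y],\ y_i=\overline y_i}g_i(y).\tag{1}$$
Other embedding systems replace these extrema by sound bounds. In every case, a trajectory of $g$ that lies in the box at one time lies in it at all later times [1, Prop. 5]. We isolate this property.

**Definition 1 (Tubes).** A *tube* is a family of nonempty closed sets $P(t)$, $t\ge0$, such that every solution that lies in $P(s)$ at time $s$ lies in $P(t)$ at every time $t\ge s$. A tube

1. is *convex* if every $P(t)$ is convex, and *bounded* if $\bigcup_tP(t)$ is bounded;
2. has *$m$ facets* if every $P(t)$ is an intersection of at most $m$ closed half-spaces;
3. has *$m$ fixed facets* if $P(t)=\{x:Hx\le\beta(t)\}$ for one matrix $H\in\mathbb R^{m\times n}$.

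The interconnection-based and interaction-based systems of [1], with $k$ affine redundant variables and any sound refinement, produce tubes with $2(n+k)$ fixed facets. Moving coordinates produce tubes whose facets are not fixed. A partition of the initial set into $M$ pieces produces $M$ tubes.

**Bounded Enclosure Problem.** Given a stable loop, how many facets and how many tubes are needed to cover a neighborhood of the origin at time zero with bounded tubes?

## IV. Linear Feedback Loops

### A. The Spectrum of a Metzler Matrix

**Theorem 1 (Spectral inequality).** *Let $G\in\mathbb R^{m\times m}$ be Metzler and Hurwitz, with eigenvalues $\lambda_1,\dots,\lambda_m$. For every $\epsilon\in[0,1]$,*
$$\prod_{j=1}^m\bigl(1+\epsilon^2q(\lambda_j)^2\bigr)\le(1+\epsilon)^{2m}.\tag{2}$$

*Proof.* Since $-G^{-1}$ is nonnegative, there are positive vectors $u,v$ with $Gv<0$ and $G^\top u<0$. The matrix
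$$B=-\operatorname{diag}(u)\,G\operatorname{diag}(v)$$
has nonpositive off-diagonal entries and positive row and column sums. Hence $S=(B+B^\top)/2$ is positive definite. Put $W=(B-B^\top)/2$, so that
$$S+\epsilon W=\tfrac{1+\epsilon}2B+\tfrac{1-\epsilon}2B^\top .$$
In the notation of (F1), each weight of this matrix is nonnegative and at most $1+\epsilon$ times the corresponding weight of $S$. Therefore
$$0\le\det(S+\epsilon W)\le(1+\epsilon)^m\det S.\tag{3}$$

For a complex matrix $T=T_1+iT_2$, with $T_1,T_2$ Hermitian and $T_1\succ0$, let $s_1(T)\ge s_2(T)\ge\cdots$ be the eigenvalues of $T_1^{-1}T_2$. They are real and invariant under congruence. Inequality (3) gives
$$\prod_j\bigl(1+\epsilon^2s_j(B)^2\bigr)\le(1+\epsilon)^{2m}.\tag{4}$$

We pass to the eigenvalues of $G$ by a majorization argument that goes back to Horn and Steinberg [16]. For every $T$ as above,
$$\sum_j\arg\lambda_j(T)=\sum_j\arctan s_j(T).\tag{5}$$
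Indeed, both sides are arguments of $\det T$, both are continuous on the convex set $\{T_1\succ0\}$, and both vanish at the identity.

Let $D=\operatorname{diag}(u_iv_i)$ and $T=D^{-1/2}BD^{-1/2}$. Then $T$ is similar to $-G$ and congruent to $B$. Take a Schur form of $T$ whose diagonal entries have arguments $\theta_1\ge\dots\ge\theta_m$. Apply (5) to its leading $k\times k$ block. By the Courant–Fischer theorem, the numbers $s_j$ of that block are at most those of $T$. Thus
$$\sum_{j\le k}\theta_j\le\sum_{j\le k}\arctan s_j(B),$$
with equality for $k=m$.

The function $\theta\mapsto\ln(1+\epsilon^2\tan^2\theta)$ is convex on $(-\pi/2,\pi/2)$. Its derivative is $2\epsilon^2\tau(1+\tau^2)/(1+\epsilon^2\tau^2)$ with $\tau=\tan\theta$, and this is nondecreasing because $\epsilon\le1$. The numbers $|\tan\theta_j|$ are the ratios $q(\lambda_j)$, so Karamata's inequality and (4) give (2). ∎

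### B. The Number of Facets

For a Hurwitz matrix $A\in\mathbb R^{n\times n}$, let $q_1\ge\dots\ge q_n$ be the ratios $q(\lambda)$ of its eigenvalues, counted with multiplicity, and put
$$Q(A)=\sum_{j=1}^n(1+q_j).$$
Let $m(A)$ be the least number of fixed facets of a bounded tube of $\dot x=Ax$ such that $P(0)$ is a neighborhood of the origin.

**Theorem 2 (Linear loops).** *For every Hurwitz matrix $A$,*
$$\max\Bigl\{n,\ \tfrac13\max_k kq_k\Bigr\}\le m(A)\le2Q(A).$$
*In particular, $m(A)\ge Q(A)/(4+3\ln n)$. Moreover, there are at most $Q(A)$ linear variables that determine $x$ and obey a linear system whose embedding system (1) has exponentially decaying widths.*

*Proof. Lower bound.* Let $P$ be such a tube with $m$ fixed facets, and let $\delta>0$. The sets $\tilde P(t)=e^{-\delta t}P(t)$ form a tube of $A_\delta=A-\delta I$. Choose $t_*>0$ with $\tilde P(t_*)\subseteq\tilde P(0)$, and put
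$$P_*=\bigcap_{0\le t\le t_*}\tilde P(t).$$
This is a bounded polytope with at most $m$ facets. It is a neighborhood of the origin because $\tilde P(t)\supseteq e^{tA_\delta}P(0)$.

It is also invariant under $A_\delta$. Let $x\in P_*$ and $s,t\in[0,t_*]$. If $t\ge s$, then $x\in\tilde P(t-s)$, so $e^{sA_\delta}x\in\tilde P(t)$. If $t<s$, then $x\in\tilde P(t_*-s+t)$. Hence $e^{(s-t)A_\delta}x\in\tilde P(t_*)\subseteq\tilde P(0)$, and again $e^{sA_\delta}x\in\tilde P(t)$.

Write $P_*=\{x:Hx\le\mathbf 1\}$ without redundant rows. Boundedness makes $H$ injective, so $m\ge n$. Invariance gives $H_iA_\delta x\le0$ on the $i$th facet. Linear programming duality on each facet then gives a Metzler matrix $G$ with
$$HA_\delta=GH,\qquad G\mathbf 1\le0.$$
The matrix $G-\delta I$ is Metzler and Hurwitz, and its spectrum contains that of $A-2\delta I$, with multiplicity. Apply Theorem 1, discard the factors of the other eigenvalues, and let $\delta\to0$:
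$$\prod_{j=1}^n(1+\epsilon^2q_j^2)\le e^{2m\epsilon}\qquad(0\le\epsilon\le1).$$
If $q_k\ge1$, the choice $\epsilon=1/q_k$ gives $2^k\le e^{2m/q_k}$, so $m\ge kq_k/3$. If $q_k<1$, the same bound follows from $m\ge n$. Summing $q_k\le3m/k$ gives $Q(A)\le m(4+3\ln n)$.

*Upper bound.* We use the classical polygon construction. Take Jordan coordinates in which the off-diagonal couplings are as small as we wish. Keep each coordinate that belongs to a real eigenvalue. For a complex coordinate $\zeta$ with eigenvalue $-\alpha+i\omega$, where $\omega>0$, put
$$\nu=\lfloor2\omega/\alpha\rfloor+2,\qquad\vartheta=\pi/\nu,\qquad y_j=\operatorname{Re}(e^{ij\vartheta}\zeta)\quad(0\le j<\nu).$$
With $y_\nu=-y_0$, and apart from the small coupling,
$$\dot y_j=-\alpha y_j+\frac{\omega}{\sin\vartheta}\,(y_{j+1}-y_j\cos\vartheta).$$
The diagonal coefficient plus the absolute value of the off-diagonal coefficient is
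$$-\alpha+\omega\tan(\vartheta/2)\le-\alpha+2\omega/\nu<0.$$
The lifted system is therefore strictly diagonally dominant with negative diagonal. Its embedding system has exponentially decaying widths, and $\{x:\|y\|_\infty\le1\}$ is a bounded invariant set. A conjugate pair with ratio $q$ uses at most $2(1+q)$ variables, so there are at most $Q(A)$ variables and $2Q(A)$ facets. ∎

**Remark 1.**

1. *(Sharpness)* If all $q_j$ are equal, then $m(A)\ge Q(A)/4$. The logarithm is also attained. Let $A=-I+\rho\Pi$, where $\Pi$ is the cyclic shift, and let $\rho\uparrow1$. The cube is invariant, so $m(A)\le2n$. The ratios tend to $0$ and $|\cot(\pi j/n)|$ for $1\le j<n$, so $Q(A)$ has order $n\log n$.
2. *(ReLU loops)* Suppose that $f(x)=Ax$ near the origin, as for a linear plant and a ReLU network with no neuron switching there. A tube that shrinks to the origin eventually lies in this region, so the lower bound applies to it.

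## V. Feedback Loops with One Neuron

### A. The Closed Loop

Throughout this section, $n$ is even and sufficiently large. Put
$$\ell=\ln n,\qquad K=\ell^{3/5},\qquad\gamma=\frac{10^{-5}}{K^2\ell},\qquad\kappa=\frac{\gamma}{100K^2}=10^{-7}\ell^{-17/5}.$$

Let $d=\lfloor0.55n\rfloor$. Apply (F3) to the $2d$ functions $\sqrt2\cos jt$ and $\sqrt2\sin jt$, $1\le j\le d$, with $k=\lfloor n/25\rfloor$. At least $n/2$ frequencies keep both of their functions, and $\mu=O(\sqrt\ell)$. Hence there is a set $\Lambda\subseteq\{1,\dots,d\}$ of size $n/2$ such that
$$\|u\|_2\le K\|u\|_1\tag{6}$$
for every real trigonometric polynomial $u$ with frequencies in $\Lambda$.

Let $\Omega$ be block diagonal with blocks $\left[\begin{smallmatrix}0&j\\-j&0\end{smallmatrix}\right]$, $j\in\Lambda$. Put $A=-I+\Omega$ and $b=(\sqrt2,0,\dots,\sqrt2,0)^\top$. The closed loop is
$$\dot x=Ax-\gamma\,b\,(b^\top x)_+ .\tag{7}$$
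It is a bank of damped oscillators with a one-sided damper. Since $\Omega$ is skew-symmetric and the ReLU is nondecreasing,
$$|\phi_t(x)-\phi_t(x')|\le e^{-t}|x-x'|.$$
Thus $\Psi=e^{2\pi}\phi_{2\pi}$ is $1$-Lipschitz. It is also positively homogeneous.

Put $b_t=e^{-\Omega t}b$ and $\hat x(t)=b_t^\top x$. The map $x\mapsto\hat x$ is an isometry from $\mathbb R^n$ onto the trigonometric polynomials in (6), all of which have mean zero. With $\Lambda_\pm=\Lambda\cup(-\Lambda)$,
$$b_t^\top b_s=D(t-s),\qquad D(t)=\sum_{j\in\Lambda_\pm}e^{ijt},\qquad |b_t|^2=n.$$

**Proposition 1 (Response over one period).** *Let $\dot x=Ax-\gamma be^{-t}u(t)$ on $[0,2\pi]$, with $x(0)=x_0$. Put $z(t)=e^{-At}x(t)$ and $y(t)=e^tb^\top x(t)=b_t^\top z(t)$. Then $x(2\pi)=e^{-2\pi}z(2\pi)$, and for every $p\in\mathbb R^n$,*
$$p^\top z(t)=p^\top x_0-\gamma\int_0^t\hat p(s)u(s)\,ds,\qquad\|y-\hat x_0\|_2\le5\gamma\ell\|u\|_2.\tag{8}$$
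*Along solutions of (7), we have $u=y_+$ and*
$$\|y\|_2\le2|x_0|,\qquad\|y-\hat x_0\|_2\le10\gamma\ell|x_0|.\tag{9}$$

*Proof.* We have $e^{2\pi\Omega}=I$ and $\dot z=-\gamma b_tu$. These give the two identities, and also
$$y(t)=\hat x_0(t)-\gamma\int_0^tD(t-s)u(s)\,ds.$$
By Plancherel's theorem on the real line, the norm of this integral operator is at most
$$\sup_{\omega\in\mathbb R}\Bigl|\int_0^{2\pi}D(t)e^{-i\omega t}dt\Bigr|\le\sup_\omega\sum_{j\in\Lambda_\pm}\min\Bigl\{2\pi,\frac2{|j-\omega|}\Bigr\}\le4\pi+4(1+\ell)\le5\ell.$$
This proves (8). In the closed loop, homogeneity of the ReLU gives $u=y_+$. Since $5\gamma\ell\le1/2$, (9) follows. ∎

### B. Convex Hulls after One Period

A polytope with few facets that contains a small ball also contains most of a much larger Gaussian cloud. The neuron converts changes in the variance of this cloud into changes in its mean. The next proposition shows that the mean can be moved far in any direction.

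**Proposition 2 (Variance produces drift).** *For every unit vector $p$, there is a centered Gaussian vector $X$ with covariance $\Sigma\preceq I$ such that*
$$\mathbb E\,p^\top\Psi(X)\ge2\kappa\sqrt n.$$

*Proof.* The kernel $F=D^2/n$ is even and nonnegative, and has mean one. Its $k$th Fourier coefficient is $r(k)/n$, where $r(k)$ counts the pairs in $\Lambda_\pm^2$ with sum $k$.

For $|k|\le d$, at least $d+1$ pairs of integers in $[-d,d]$ have sum $k$. Each of the $2d+1-n$ integers missing from $\Lambda_\pm$ excludes at most two of these pairs. Hence
$$r(k)\ge2n-3d-1\ge n/3.$$
So $F*\hat p$ has frequencies in $\Lambda$ and satisfies $\|F*\hat p\|_2\ge1/3$. By (6),
$$\|F*\hat p\|_1\ge\frac1{3K}.\tag{10}$$

Put $a=-\operatorname{sign}(F*\hat p)$ and $\epsilon=1/(6K)$, and define
$$T_a=\frac1{2\pi}\int_0^{2\pi}a(s)\,b_sb_s^\top ds,\qquad\Sigma=\tfrac12(I+\epsilon T_a).$$
Since $|x^\top T_ax|=|\langle a,\hat x^2\rangle|\le|x|^2$, we have $0\preceq\Sigma\preceq I$. For $X\sim\mathcal N(0,\Sigma)$, the variance of $\hat X(t)$ is $\frac n2(1+\epsilon(F*a)(t))$. Therefore
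$$\mathbb E\,\hat X(t)_+=\sqrt{\frac n{4\pi}}\sqrt{1+\epsilon(F*a)(t)}.$$

We have $|F*a|\le1$, and $|\sqrt{1+s}-1-s/2|\le s^2/2$ for $|s|\le1$. Also $\hat p$ has mean zero and $\|\hat p\|_1\le1$. Using (10),
$$\bigl\langle\hat p,\sqrt{1+\epsilon F*a}\bigr\rangle\le-\frac\epsilon2\|F*\hat p\|_1+\frac{\epsilon^2}2\le-\frac1{72K^2}.$$
As $72\sqrt{4\pi}<256$, it follows that $\mathbb E\langle\hat p,\hat X_+\rangle\le-\sqrt n/(256K^2)$.

By (8) and (9), every $x$ satisfies
$$p^\top\Psi(x)\ge p^\top x-2\pi\gamma\langle\hat p,\hat x_+\rangle-20\pi\gamma^2\ell|x|.$$
Take expectations, using $\mathbb EX=0$ and $\mathbb E|X|\le\sqrt n$:
$$\mathbb E\,p^\top\Psi(X)\ge\frac{2\pi\gamma\sqrt n}{K^2}\Bigl(\frac1{256}-10^{-4}\Bigr)\ge\frac{\gamma\sqrt n}{50K^2}=2\kappa\sqrt n.\qquad∎$$

**Proposition 3 (Convex hull of the image).** *Let $P$ be closed and convex, and suppose that $\Pr(\sigma Z\in P)\ge e^{-\kappa^2n/2}$ for some $\sigma>0$. Then every closed convex set that contains $\phi_{2\pi}(P)$ contains $\mathbb B(e^{-2\pi}\kappa\sigma\sqrt n)$.*

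*Proof.* By homogeneity, we may take $\sigma=1$. The function $\operatorname{dist}(\cdot,P)$ is $1$-Lipschitz and vanishes on $P$, so (F2) gives
$$\mathbb E\operatorname{dist}(Z,P)\le\kappa\sqrt n.$$
Fix a unit vector $p$, and take $X$ from Proposition 2. Since $\Sigma\preceq I$, the vector $Z$ has the law of $X$ plus an independent centered Gaussian. The distance to $P$ is convex, so Jensen's inequality gives $\mathbb E\operatorname{dist}(X,P)\le\kappa\sqrt n$. As $\Psi$ is $1$-Lipschitz,
$$\sup_{x\in P}p^\top\Psi(x)\ge\mathbb E\,p^\top\Psi(X)-\mathbb E\operatorname{dist}(X,P)\ge\kappa\sqrt n.$$
This holds for every unit vector $p$. Hence the closed convex hull of $\Psi(P)$ contains $\mathbb B(\kappa\sqrt n)$. ∎

### C. Divergence of Enclosures

Zonotopes and star sets can have very many facets. However, they are usually propagated by replacing the neuron with affine bounds valid over the whole current set. Such bounds hold throughout the convex hull of the neuron's graph, which motivates the following definition.

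**Definition 2 (Relaxed tubes).** A convex tube $P$ of (7) is *relaxed* if it remains a tube when the ReLU is replaced by any activation $\psi_t(v)$ with the following two properties. It is uniformly Lipschitz in $v$ and piecewise continuous in $t$. Its graph over the interval $b^\top P(t)$ lies in the convex hull of the graph of the ReLU over that interval.

**Theorem 3 (One neuron forces divergence).** *Let $n$ be even and sufficiently large, let $m\ge2$, and let $\ln(2M)\le n/\ln^7n$. Consider $M$ tubes of (7), each of which has $m$ facets or is relaxed. Suppose that their initial sets cover $\mathbb B(r_0)$ for some $r_0>0$. Then one of these tubes satisfies*
$$P(2\pi k)\supseteq\mathbb B\Bigl(\frac{r_0}{\sqrt n}\,\Gamma^k\Bigr)\quad\text{for every integer }k\ge1,\qquad\Gamma=2\sqrt{\frac n{\ln^7n\,\ln(2m)}}.$$
*In particular, if also $\ln(2m)\le n/\ln^7n$, then $\Gamma\ge2$ and this tube diverges in every direction.*

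*Proof.* Put $\Gamma_0=e^{-2\pi}\kappa\sqrt{n/(2\ln2m)}$. Since $\kappa^2\ell^7\to\infty$, for large $n$ we have
$$\Gamma_0\ge\Gamma,\qquad\frac1{2M}\ge e^{-\kappa^2n/2}.$$

*The first period.* Let $\sigma=r_0/\sqrt{2n}$. By Markov's inequality, $\sigma Z\in\mathbb B(r_0)$ with probability at least $1/2$. Some tube therefore has $\Pr(\sigma Z\in P(0))\ge1/(2M)$. By Proposition 3, $P(2\pi)$ contains the ball of radius
$$e^{-2\pi}\kappa r_0/\sqrt2\ \ge\ \Gamma_0r_0/\sqrt n.$$
Both classes of tubes are closed under shifts of time. It remains to show that, in either class,
$$P(0)\supseteq\mathbb B(r)\quad\Longrightarrow\quad P(2\pi)\supseteq\mathbb B(\Gamma_0r).\tag{11}$$

*Tubes with $m$ facets.* Each defining half-space of $P(0)$ contains $\mathbb B(r)$. For $\sigma=r/\sqrt{2\ln2m}$, the union bound gives
$$\Pr(\sigma Z\notin P(0))\le me^{-r^2/(2\sigma^2)}=\tfrac12.$$
Proposition 3 now gives (11).

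*Relaxed tubes.* Put $R=r\sqrt n/2$. Fix $t\in[0,2\pi]$, and start (7) at $x_0=\pm rb_t/\sqrt n$. By (8) and (9),
$$|z(t)-x_0|\le4\pi\gamma r\le r/2,$$
so $\pm y(t)\ge R$. By convexity, $b^\top P(t)$ contains $[-e^{-t}R,e^{-t}R]$.

Fix a unit vector $p$. Let $\theta(t)=1$ when $\hat p(t)<0$, and $\theta(t)=0$ otherwise. The activation
$$\psi_t(v)=v_++\tfrac12\theta(t)\,(e^{-t}R-|v|)_+$$
lies between the ReLU and its chord on $[-e^{-t}R,e^{-t}R]$, and equals the ReLU elsewhere. It is therefore allowed in Definition 2 for $t\in[0,2\pi]$.

Follow the solution with this activation from $x_0=0\in P(0)$. In the notation of Proposition 1,
$$u=y_++\tfrac12\theta\,(R-|y|)_+,\qquad\text{so}\qquad|u-\tfrac12\theta R|\le|y|.$$
By (8), $\|y\|_2\le5\gamma\ell(\|y\|_2+R/2)$, and hence $\|y\|_2\le5\gamma\ell R$. Since $\hat p$ has mean zero, (6) gives $-\langle\hat p,\theta\rangle=\frac12\|\hat p\|_1\ge1/(2K)$. Thus
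$$p^\top z(2\pi)=-2\pi\gamma\langle\hat p,u\rangle\ge2\pi\gamma R\Bigl(\frac1{4K}-5\gamma\ell\Bigr)\ge\frac{\gamma R}K\ge\kappa r\sqrt n.$$
The point $e^{-2\pi}z(2\pi)$ belongs to the closed convex set $P(2\pi)$. Since $p$ was arbitrary, (11) follows. ∎

**Remark 2.**

1. *(Safety verification)* When $\Gamma\ge2$, the enclosures meet any point at distance $\varrho\ge r_0$ from the origin by time $O(\log(n\varrho/r_0))$. True trajectories from $\mathbb B(r_0)$ never leave it.
2. *(Exact propagation)* For tubes with $m$ facets, the proof uses only the times $2\pi k$. Divergence occurs even if the flow is computed exactly and the best polytope is chosen once per period.
3. *(Adaptive partitioning)* Suppose that a method splits pieces, never merges them, and creates at most $M$ in total. At its last split, the reachable set still contains a ball about the origin. The theorem applies from that time on.
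4. *(The role of the neuron)* The eigenvalues of both $A$ and $A-\gamma bb^\top$ satisfy $\operatorname{Re}\lambda\le-1$ and $|\operatorname{Im}\lambda|\le n$. By Theorem 2, each linear piece needs only $O(n^2)$ fixed facets. With moving facets, $2n$ suffice.
5. *(Near sharpness)* The vector field (7) satisfies $x^\top f(x)\le-|x|^2$ and $|f(x)|\le2n|x|$. Take a $1/(4n)$-net $\mathcal N$ of the unit sphere with at most $(1+8n)^n$ points. Any $p\in\mathcal N$ that maximizes $p^\top x$ lies within $1/(4n)$ of $x/|x|$, so $p^\top f(x)\le-|x|/2$. Hence $\{x:\max_{p\in\mathcal N}p^\top x\le1\}$ is a bounded invariant polytope. The logarithm of the least number of facets is thus between $n/\ln^7n-1$ and $O(n\ln n)$.

## VI. Nonlinear Redundant Variables

The loop (7) has an evident quadratic Lyapunov function. We now show that nonlinear variables suffice in general, and even make every box contract. As in converse Lyapunov theorems [17], the variables are weighted averages along future trajectories. All norms and diameters in this section refer to $\ell_\infty$.

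**Theorem 4 (Converse theorem).** *Let $f$ be globally $L$-Lipschitz. Suppose that, for some $C\ge1$ and $c>0$,*
$$\|\phi_t(x)-\phi_t(x')\|\le Ce^{-ct}\|x-x'\|\qquad\text{for all }x,x'\text{ and }t\ge0.$$
*Put $J=\lceil480(L/c)^2\ln(2C)\rceil$. There are a map $h:\mathbb R^n\to\mathbb R^{nJ}$ and a Lipschitz vector field $g$ on $\mathbb R^{nJ}$ such that:*

1. *$\frac12\|x-x'\|\le\|h(x)-h(x')\|\le C\|x-x'\|$ for all $x,x'$;*
2. *$h$ maps trajectories of $f$ to trajectories of $g$;*
3. *from every initial box, the embedding system (1) of $g$ satisfies*
$$\|\overline y(t)-\underline y(t)\|\le e^{-ct/4}\|\overline y(0)-\underline y(0)\|.$$

*Proof.* Distances cannot decay faster than $e^{-Lt}$, so $c\le L$. Put $\tau=1/(10L)$ and $\Delta=c/(240L^2)\le\tau$. Define
$$\Phi(s,x)=\frac1\tau\int_s^{s+\tau}e^{ct/2}\phi_t(x)\,dt,\qquad h_j=\Phi(j\Delta,\cdot),\qquad h=(h_0,\dots,h_{J-1}).$$
Since $\Phi(s,\phi_t(x))=e^{-ct/2}\Phi(s+t,x)$, along trajectories we have
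$$\dot h_j=-\frac c2h_j+\frac{h_{j+1}-h_j}\Delta+\rho_j,\qquad\rho_j=\partial_s\Phi(j\Delta,\cdot)-\frac{h_{j+1}-h_j}\Delta.\tag{12}$$

Fix $x,x'$, and put
$$\eta(s)=e^{cs/2}(\phi_s(x)-\phi_s(x')),\qquad E(s)=\Phi(s,x)-\Phi(s,x').$$
Then $\|\eta'\|\le2L\|\eta\|$. For $0\le t\le2\tau$, Gronwall's inequality gives
$$\|\eta(s+t)-\eta(s)\|\le(e^{2/5}-1)\|\eta(s)\|\le\tfrac12\|\eta(s)\|.$$
Together with the stability assumption, this yields
$$\tfrac12\|\eta(s)\|\le\|E(s)\|\le Ce^{-cs/2}\|x-x'\|.\tag{13}$$
This proves statement 1. Since $J\Delta\ge2\ln(2C)/c$, it also gives
$$\|h_J(x)-h_J(x')\|\le\|h_0(x)-h_0(x')\|.\tag{14}$$

For $s\in[j\Delta,(j+1)\Delta]$,
$$\|E''(s)\|=\frac{\|\eta'(s+\tau)-\eta'(s)\|}\tau\le60L^2\|\eta(j\Delta)\|\le120L^2\|E(j\Delta)\|.$$
Taylor's formula and the identity $60L^2\Delta=c/4$ now give
$$\|\rho_j(x)-\rho_j(x')\|\le\tfrac c4\|h_j(x)-h_j(x')\|.\tag{15}$$

Apply McShane's extension theorem [18] to each coordinate in (14) and (15). We obtain a $1$-Lipschitz map $\chi$ and $(c/4)$-Lipschitz maps $R_j$, defined on all of $\mathbb R^n$, with $h_J=\chi\circ h_0$ and $\rho_j=R_j\circ h_j$. For $y=(y_0,\dots,y_{J-1})$, put $y_J=\chi(y_0)$ and
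$$g_j(y)=-\Bigl(\frac c2+\frac1\Delta\Bigr)y_j+\frac{y_{j+1}}\Delta+R_j(y_j).$$
Statement 2 follows from (12).

Let $w_i$ be the width of the $i$th scalar coordinate in (1), and let $w=\max_iw_i$. The Lipschitz bounds give
$$\dot w_i\le-\Bigl(\frac c2+\frac1\Delta\Bigr)w_i+\Bigl(\frac1\Delta+\frac c4\Bigr)w.$$
At every index that attains the maximum, the right side equals $-cw/4$. This proves statement 3. ∎

**Remark 3.**

1. *(Enclosures)* Start (1) from the interval hull of $h(\mathcal X_0)$, where $\mathcal X_0$ is bounded. The sets $\{x:h(x)\in[\underline y(t),\overline y(t)]\}$ form a tube of diameter at most $2Ce^{-ct/4}\operatorname{diam}\mathcal X_0$.
2. *(Necessity)* Statements 1–3 imply incremental exponential stability, so this hypothesis cannot be dropped.
3. *(Separation)* For (7), we may take $L=O(n)$, $c=1$ and $C=\sqrt n$. Thus $O(n^3\log n)$ nonlinear variables make every box contract, while linear variables need $\exp(n/\operatorname{polylog}n)$ merely to keep one neighborhood of the origin bounded.

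## VII. Conclusions

We have bounded the resources that interval reachability needs over long horizons. For Hurwitz linear loops, the eigenvalues determine the number of fixed facets within a logarithmic factor. For a contracting loop with one neuron, that number can be nearly exponential in the dimension, and exact verification, moving coordinates and polynomially many pieces do not reduce it to a polynomial. For globally Lipschitz, incrementally exponentially stable loops, nonlinear variables give a contracting embedding whose dimension is polynomial in $n$, $L/c$ and $\log C$.

The constants in Theorem 3 are far too large to say anything about current benchmark dimensions, and Theorem 4 gives no efficient way to evaluate its embedding system. Finding nonlinear variables with efficiently computable inclusion functions remains open.
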